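\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[Min-max statistics of unbounded depth]{The discrepancy in min-max statistics of unbounded depth between two random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a quantitative Gordon-type inequality for every statistic computed by $s$ pairwise minima, maxima and averages, nested to any depth and with reuse of intermediate values. Take two Gaussian matrices with the same mean, entry variances at most one, and covariances that differ entrywise by at most $\Delta\le1/2$. The two values of the statistic can then be coupled within $C\Delta^{1/7}\log^3(s/\Delta)$ in mean. The covariances may be singular. We deduce a similar inequality for sums of independent matrices with finite third moments. For the normalized value of a turn-based stochastic game with random rewards, this gives a central limit theorem whose error is polylogarithmic in the numbers of states and actions and in the horizon.
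\end{abstract}

\maketitle

\section{Main Result and Introduction}

Let $X$ and $X'$ be centered $n\times m$ random matrices whose covariances are close entry by entry. We regard them as vectors in $\R^p$, $p=nm$. We ask whether a statistic built from minima and maxima has nearly the same law under $X$ and $X'$, however many times the two operations alternate.

The question goes back to the Sudakov--Fernique inequality (see \cite{LT}): for centered Gaussian vectors,
$$\E|X_i-X_j|^2\le\E|X_i'-X_j'|^2\ \text{ for all } i,j\quad\Longrightarrow\quad\E\max_iX_i\le\E\max_iX_i'.$$
Gordon \cite{Go} and Kahane \cite{Ka} found counterparts for minima of maxima. Chatterjee \cite{Ch} gave an error bound for the maximum that is logarithmic in the dimension. Chernozhukov, Chetverikov and Kato \cite{CCK1,CCK2} developed coupling and comparison inequalities with the same feature, and the optimal rate of Gaussian approximation over rectangles is now known for arbitrary covariance \cite{CCKK}. For two levels of extrema, Peccati and Turchi obtained the following bound, which we state in simplified form.

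\begin{theorem}[\cite{PT}]\label{thm:PT}
If $X,X'$ are $n\times m$ Gaussian matrices with the same mean, and their covariances differ entrywise by at most $\Delta$, then
$$\Big|\E\min_i\max_jX_{i,j}-\E\min_i\max_jX'_{i,j}\Big|\le4\sqrt{\Delta\log(nm)}.$$
\end{theorem}

Chen, Chen and Wei \cite{CCW} proposed a coupling inequality for the same statistic under finite third moments, and their paper is our starting point.

The proofs in \cite{Ch,PT,CCW} replace each extremum by a log-sum-exp function. Every level of smoothing moves the value, so the resulting estimate is polynomial in the number of levels. This is a serious loss for the min-max statistics produced by dynamic programming. The value of a long game has one level for each move. Its normal form has two levels, but exponentially many rows and columns. Nor can the depth be reduced in general: some monotone Boolean functions with circuits of polynomial size require polynomial monotone depth \cite{RM}. We show that the depth can nevertheless be removed from the estimate.

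A \emph{min-max network of size $s\ge p$} is a sequence of functions $f_1,\dots,f_s:\R^p\to\R$ such that $f_i(x)=x_i$ for $i\le p$ and
$$f_v=\varphi_v(f_{v'},f_{v''})\quad\text{with } v',v''<v,\qquad p<v\le s.$$
Each $\varphi_v:\R^2\to\R$ must be nondecreasing in both variables and $1$-Lipschitz for the maximum norm. Examples are the minimum, the maximum, convex combinations and the addition of a constant. The \emph{output} is $f=f_s$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f$ be the output of a min-max network of size $s$, let $\mu\in\R^p$, and let $0<\Delta\le1/2$. Let $X=\sum_k\xi_k$ and $X'=\sum_k\xi_k'$ each be a finite sum of independent centered random matrices. Suppose that all entries of $X$ and $X'$ have variance at most one, and that
$$\|\Cov X-\Cov X'\|_\infty\le\Delta,\qquad\sum_k\E\|\xi_k\|_\infty^3+\sum_k\E\|\xi_k'\|_\infty^3\le\Delta^{3/2}.$$
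Then, with $\W$ the $1$-Wasserstein distance and $C$ a universal constant,
\begin{equation}\label{eq:clt}
\W\big(f(\mu+X),f(\mu+X')\big)\le C\Delta^{1/7}\log^6(s/\Delta).
\end{equation}
If $X$ and $X'$ are Gaussian, the third moment condition is not needed, and
\begin{equation}\label{eq:gauss}
\W\big(f(\mu+X),f(\mu+X')\big)\le C\Delta^{1/7}\log^3(s/\Delta).
\end{equation}
\end{theorem}

\begin{remark}
The entries of a summand may be arbitrarily dependent. Suppose that $X=N^{-1/2}\sum_{k\le N}\zeta_k$ with $\E\|\zeta_k\|_\infty^3\le b$ and $N\ge8b^2$. The proof shows that $X$ can be replaced by the Gaussian matrix with the same covariance, at cost
$$C(b^2/N)^{1/21}\log^6(sN/b^2).$$
For fixed $b$ this tends to zero even when the size and the depth are exponential in a small power of $N$.
\end{remark}

\begin{remark}
Consider a turn-based zero-sum stochastic game with $n$ states, $m$ actions, fixed transition probabilities $\pi_{i,j}(l)$ and reward matrix $x$. Its value per move at horizon $H$ is given by $V_0=0$ and
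$$V_h(i)=\operatorname*{opt}_{1\le j\le m}\Big[\frac{x_{i,j}}h+\Big(1-\frac1h\Big)\sum_{l=1}^n\pi_{i,j}(l)V_{h-1}(l)\Big],\qquad1\le h\le H.$$
Here opt is max or min according to the owner of state $i$. This is a network of size at most $Cn^2mH$, so the game enters Theorem \ref{thm:main} only through $\log(nmH)$. No mixing condition or uniqueness of optimal strategies is required. Markov decision processes are a special case.
\end{remark}

The proof follows the outline of Razborov's approximation method \cite{Ra}: the gates are replaced one at a time by simpler sets, with one-sided errors of small probability. The closest versions of that method \cite{Ro,CKR,Sh} use sunflower lemmas and a large gap in density between two Boolean test distributions. Sunflower lemmas do not apply to an arbitrary Gaussian covariance. We define the simpler sets by a variational problem, prove their regularity by optimal transport, and let them evolve along the Gaussian interpolation. For bounded depth and a covariance near a multiple of the identity, a Gaussian comparison for circuits appears in the work of Raz and Tal \cite{RT}. Other borrowed ideas are credited where they are used.

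\subsection{Notation}
We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. Inequalities between vectors are coordinatewise. The vector $\one_T$ is the indicator of $T\subset\{1,\dots,p\}$, and $\one=(1,\dots,1)$. A Borel set $U\subset\R^p$ is \emph{increasing} if $x\in U$ and $y\ge x$ imply $y\in U$. For real random variables, $\W(F,F')$ is the minimum of $\E|F-F'|$ over couplings. It equals $\int|\PP(F\ge\theta)-\PP(F'\ge\theta)|\,d\theta$, and also the supremum of $\E\psi(F)-\E\psi(F')$ over $1$-Lipschitz $\psi$. The letter $C$ stands for a positive universal constant, not always the same one.

\section{Proof of the main result}

Most of the work goes into an inequality for events. We then pass to networks by rounding, and to non-Gaussian sums by a martingale decomposition.

A \emph{coordinate half-space} is a set $\{x:x_i\ge\theta\}$ with $\theta\in[-\infty,\infty]$. A set $A$ has \emph{complexity at most $M$} if there is a sequence $A_1,\dots,A_r=A$, $r\le M$, in which each term is a coordinate half-space, or the union or the intersection of two earlier terms. Translation preserves complexity.

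\begin{theorem}\label{thm:sets}
There are universal constants $C_0\ge1$ and $M_0\ge100$ with the following property. Let $M\ge\max(p,M_0)$ be an integer, $L=\log M$ and $0<\tau\le1$. Let $X,X'$ be centered Gaussian vectors with variances at most $2$ and covariances $\Sigma,\Sigma'$. Assume that
$$\|\Sigma-\Sigma'\|_\infty\le\Delta,\qquad\kappa:=C_0\Delta L^{14}\tau^{-6}\le1.$$
Then every set $A$ of complexity at most $M$ satisfies
$$\PP(X'\in A)\le e^\kappa\,\PP(X+\tau\one\in A)+M^{-1}.$$
\end{theorem}

Our first lemma says that an ordered coupling can be made short in the Cameron--Martin norm without losing the order. Its proof is the displacement convexity argument of McCann \cite{Mc} for a general convex cost, as in \cite{CGH}.

\begin{lemma}\label{lem:transport}
Let $\gamma=N(0,\Gamma)$ be nondegenerate and $c\in\R^p$. Let $Y,Y'$ be bounded random vectors whose laws are at most $a\gamma$ and $b\gamma$, and suppose that $Y'-Y+c\ge0$ almost surely. Then the same two laws have a coupling in which $h=Y'-Y$ satisfies
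$$h+c\ge0,\qquad\E\exp(h^{\top}\Gamma^{-1}h/8)\le\sqrt{ab}.$$
\end{lemma}

\begin{proof}
Identify measures with their densities, and call the two laws $\alpha\le a\gamma$ and $\beta\le b\gamma$. Let $\phi\ge0$ be a $C^2$ function with positive definite Hessian. We use the following standard facts (\cite{GM}; \cite[Theorems 6.2.4, 6.2.7 and Lemma 5.5.3]{AGS}). The coupling that minimizes $\E\phi(Y'-Y)$ has the form $Y'=T(Y)$. On a set $\Omega$ of full $\alpha$-measure, $T$ is injective and approximately differentiable, the eigenvalues of $\nabla T$ are real and nonnegative, and
\begin{gather*}
\alpha(y)=\beta(Ty)\det\nabla T(y),\\
\phi(Ty-y)+\phi(Tz-z)\le\phi(Tz-y)+\phi(Ty-z).
\end{gather*}

Put $h(y)=Ty-y$ and $S(y)=(y+Ty)/2$. If $S(y)=S(z)$, then $Tz-y$ and $Ty-z$ both equal $(h(y)+h(z))/2$. Strict convexity gives $h(y)=h(z)$, and hence $y=z$. So $S$ is injective on $\Omega$. Moreover $\det\nabla S\ge\sqrt{\det\nabla T}$, by the inequality $(1+x)/2\ge\sqrt x$ applied to the eigenvalues. The area formula gives
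\begin{align*}
1\ge\int_\Omega\gamma(Sy)\det\nabla S\,dy
&\ge\int_\Omega e^{h^\top\Gamma^{-1}h/8}\sqrt{\gamma(y)\gamma(Ty)\det\nabla T}\,dy\\
&\ge\frac1{\sqrt{ab}}\int e^{h^\top\Gamma^{-1}h/8}\,\alpha(y)\,dy.
\end{align*}

Now take $\phi_j(h)=|h|^2+j\sum_i(h_i+c_i)_-^3$. The cost of the original coupling does not depend on $j$. Hence $\E\sum_i(h_i+c_i)_-^3\to0$ along the optimal couplings. These couplings live in a fixed compact set, and any weak limit point has both required properties.
\end{proof}

From here to the end of the proof of Theorem \ref{thm:sets}, its hypotheses are in force. Set
$$\varepsilon=\frac\tau{4L},\qquad\Lambda=10\sqrt L,\qquad\sigma=\frac\varepsilon{2\Lambda},\qquad\Gamma_t=(1-t)\Sigma+t\Sigma'+\sigma^2I,\quad0\le t\le1.$$
A standard Gaussian vector $G$ in $\R^p$ satisfies $\PP(\|G\|_\infty>\Lambda)\le M^{-32}$.

A constant shift can be cancelled in all coordinates by a short displacement, for example when the coordinates share a common factor. We therefore use a nonconstant shift. Exponential shifts serve a similar purpose, that of avoiding near ties, in \cite{MPX}.

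\begin{lemma}\label{lem:shift}
There are $c\in[0,\tau/2]^p$ and an integer $1\le w\le CL^4\tau^{-2}$ such that, for all $t\in[0,1]$ and $h\in\R^p$,
$$h^\top\Gamma_t^{-1}h\le300L\ \text{ and }\ h+c\ge0\quad\Longrightarrow\quad\#\{i:h_i+c_i<\varepsilon\}\le w.$$
\end{lemma}

\begin{proof}
The matrix $\bar\Gamma=\Sigma+\Sigma'+\sigma^2I$ dominates every $\Gamma_t$ in the positive semidefinite order, and its diagonal is at most $5$. So all the vectors $h$ in question lie in $\{\bar\Gamma^{1/2}x:|x|\le R\}$, where $R^2=300L$. By the dual Sudakov inequality \cite[Section 3.3]{LT}, this ellipsoid has an $\varepsilon$-net $\mathcal N$ for $\|\cdot\|_\infty$ with
$$\log|\mathcal N|\le CR^2\varepsilon^{-2}\big(\E\|\bar\Gamma^{1/2}G\|_\infty\big)^2\le CL^4\tau^{-2}.$$

Let $c_i=\tau/2-\varepsilon e_i$, with $e_i$ independent standard exponential variables. Then $\PP(\min_ic_i<0)\le pe^{-2L}\le1/4$. If the implication fails, there is $z\in\mathcal N$ such that
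\begin{equation}\label{eq:net}
z_i+c_i\ge-\varepsilon\ \text{ for all } i,\qquad N_z:=\#\{i:z_i+c_i<2\varepsilon\}>w.
\end{equation}
Fix $z$, and put $a_i=\PP(z_i+c_i<-\varepsilon)$ and $b_i=\PP(-\varepsilon\le z_i+c_i<2\varepsilon)$. Since $\PP(e_i>x-3)\le e^3\PP(e_i>x)$ for every real $x$, we have $b_i\le20a_i$. Thus
$$\E\big[(21/20)^{N_z};\ z+c\ge-\varepsilon\one\big]=\prod_i(1-a_i+b_i/20)\le1.$$
So \eqref{eq:net} has probability at most $(21/20)^{-w}$. Choose the least $w$ with $|\mathcal N|(21/20)^{-w}\le1/4$ and apply a union bound.
\end{proof}

Fix such a $c$, and let $P_t=N(0,\Gamma_t)$ and $Q_t=N(c,\Gamma_t)$. For increasing sets define the asymmetric distance
$$d_t(U,V)=P_t(U\setminus V)+Q_t(V\setminus U).$$
It adds up the two one-sided errors made in replacing $U$ by $V$. For $0<\lambda<1$, call an increasing set $U$ \emph{$(t,\lambda)$-stable} if
$$d_t(U,V)\ge\lambda\,d_t(V,U)\qquad\text{for every increasing } V.$$
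Stable sets will be our approximators. They exist by the argument behind Ekeland's principle \cite{Ek}.

\begin{lemma}\label{lem:exist}
For every increasing set $U$ there is a $(t,\lambda)$-stable set $V$ with $d_t(U,V)\le\lambda d_t(V,U)\le2\lambda$.
\end{lemma}

\begin{proof}
The indicators of increasing sets form a compact subset of $L^1(P_t+Q_t)$. To see this, pass to a subsequence that converges at all rational points. Let $O$ be the union of the open upper orthants based at the rational points where the limit is one. The subsequence converges to $1_O$ off $\partial O$. This boundary is null, since it meets each line parallel to $\one$ at most once.

With $e(U)=Q_t(U)-P_t(U)$, put
$$\Phi(U,V):=d_t(U,V)-\lambda d_t(V,U)=(1-\lambda)d_t(U,V)+\lambda\big(e(V)-e(U)\big).$$
The second expression shows that $\Phi$, like $d_t$, satisfies the triangle inequality. Let $V$ minimize $\Phi(U,\cdot)$. Then $\Phi(U,V)\le\Phi(U,U)=0$. Also $\Phi(V,V')\ge\Phi(U,V')-\Phi(U,V)\ge0$ for every increasing $V'$.
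\end{proof}

The next lemma is the key step. A typical point outside a stable set stays outside when all but $w$ of its coordinates are raised by $\varepsilon$.

\begin{lemma}\label{lem:cert}
Let $U$ be $(t,\lambda)$-stable with $\lambda\ge M^{-4}$, and let
$$B(U)=\{y\notin U:\ y+\varepsilon\one_{T^c}\in U\text{ for every } T\text{ with }|T|\le w\}.$$
Then $P_t(B(U))\le M^{-32}$.
\end{lemma}

\begin{proof}
Suppose not. Put $\alpha=P_t(\,\cdot\mid B(U))$ and $\nu=M^{36}Q_t(\,\cdot\setminus U)$. For increasing $V$, stability tested against $U\cup V$ gives $Q_t(V\setminus U)\ge\lambda P_t(V\setminus U)$. Hence
$$\alpha(V)\le M^{32}P_t(V\setminus U)\le\nu(V).$$

We use Strassen's theorem \cite{St,KKO}. On a Polish space with a closed partial order, two finite measures of equal mass that are ordered on increasing sets admit an ordered coupling. Adjoin to $\R^p$ an isolated least element with $\alpha$-mass $\nu(\R^p)-1$, apply the theorem, and discard the pairs that start at the new element. This gives random vectors $Y\le\widehat Y$ such that $Y$ has law $\alpha$ and the law of $\widehat Y$ is at most $\nu$.

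Condition the pair on a bounded set of probability at least $1/2$. The laws of $Y$ and $Y'=\widehat Y-c$ are then at most $2M^{32}P_t$ and $2M^{36}P_t$. Couple them again by Lemma \ref{lem:transport}. The marginals are unchanged, so with positive probability we obtain $y$ and $h$ such that
$$y\in B(U),\quad y+h+c\notin U,\quad h+c\ge0,\quad h^\top\Gamma_t^{-1}h\le4\log(4M^{68})\le300L.$$
By Lemma \ref{lem:shift}, the set $T=\{i:h_i+c_i<\varepsilon\}$ has at most $w$ elements. Since $y+\varepsilon\one_{T^c}\le y+h+c$, we get $y+\varepsilon\one_{T^c}\notin U$. This contradicts $y\in B(U)$.
\end{proof}

We now turn this property into a derivative bound. It matters that the bound is relative to the probability of the event. Call a set \emph{admissible at time $u$} if it depends on a single coordinate, or if it is $(t,\lambda)$-stable for some $t,\lambda$ with $|t-u|\le M^{-2}$ and $\lambda\ge M^{-4}$. Put $\omega=M^{-12}$.

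\begin{lemma}\label{lem:deriv}
If $C_0$ is large enough and $E$ is a Boolean combination of at most three sets admissible at time $u$, then
$$\Big|\frac d{du}P_u(E)\Big|\le\kappa\big(P_u(E)+\omega\big),\qquad\Big|\frac d{du}Q_u(E)\Big|\le\kappa\big(Q_u(E)+\omega\big).$$
\end{lemma}

\begin{proof}
The reflection $x\mapsto c-x$ exchanges $P_t$ and $Q_t$. Hence the involution $U\mapsto c-U^c$ of the increasing sets preserves $d_t$, and therefore stability. So it suffices to treat $P_u$.

Write $P_u$ as the law of $Z+\sigma G$, where $Z\sim N(0,(1-u)\Sigma+u\Sigma')$ is independent of the standard Gaussian vector $G$. Let $G^i$ be $G$ with its $i$th coordinate independently resampled. For a $\{0,1\}$-valued function $\chi=\chi(Z,G)$, set
$$I_i(\chi)=\PP\big(\chi(Z,G^i)\ne\chi(Z,G)\,\big|\,Z,G\big),\qquad I(\chi)=\sum_iI_i(\chi)\le M.$$

\emph{Step 1.} We show that, for admissible $U$ and $K=32wL+1$,
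\begin{equation}\label{eq:sens}
\PP\big(I(1_U(Z+\sigma G))>K\big)\le7M^{-15}.
\end{equation}
This is clear if $U$ depends on one coordinate, so let $U$ be $(t,\lambda)$-stable.

Since $\kappa\le1$ and $C_0$ is large, $\Delta\le\sigma^2$. The eigenvalues $\rho_i$ of $\Gamma_t^{-1/2}(\Gamma_u-\Gamma_t)\Gamma_t^{-1/2}$ therefore satisfy $\sum_i\rho_i^2\le(M^{-2}p\Delta/\sigma^2)^2\le1/4$. It follows that
$$\int(dP_u/dP_t)^2\,dP_t=\prod_i(1-\rho_i^2)^{-1/2}\le2.$$
Lemma \ref{lem:cert} and the Cauchy--Schwarz inequality give $P_u(B(U))\le2M^{-16}$.

Let $G_{[T]}$ have coordinates $G_i$ for $i\in T$ and $\Lambda$ for $i\notin T$. Call $T$ a \emph{witness} if $|T|\le w$ and $Z+\sigma G_{[T]}\notin U$. Let $\chi$ be the indicator that a witness exists. When $\|G\|_\infty\le\Lambda$,
$$Z+\sigma G\le Z+\sigma G_{[T]}\le Z+\sigma G+\varepsilon\one_{T^c}.$$
So $\chi=1_{U^c}(Z+\sigma G)$ unless $\|G\|_\infty>\Lambda$ or $Z+\sigma G\in B(U)$. These exceptions have total probability at most $3M^{-16}$. Consequently
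\begin{equation}\label{eq:close}
\E\big|I(\chi)-I(1_U(Z+\sigma G))\big|\le6M^{-15}.
\end{equation}

If $\chi=1$, only the coordinates of a fixed witness can contribute to $I(\chi)$, so $I(\chi)\le w$. For $\chi=0$ we adapt the coding argument of Paturi, Pudl\'ak and Zane \cite{PPZ}. Fix an ordering of the coordinates. Let $F_i\subset\R$ be the set of values of $G_i$ that would produce a witness whose last element is $i$, and let $q_i$ be its standard Gaussian measure. The set $F_i$ depends only on $Z$ and the coordinates of $G$ before $i$. Since $(1-q)e^q\le1$, successive conditioning gives
$$\E\big[1_{\{\chi=0\}}e^{\sum_iq_i}\big]\le\E\prod_i1_{\{G_i\notin F_i\}}e^{q_i}\le1.$$
If $\chi(Z,G)=0$ and $\chi(Z,G^i)=1$, any new witness contains $i$. Under a uniformly random ordering, $i$ is its last element with probability at least $1/w$. So on $\{\chi=0\}$ the average of $q_i$ over orderings is at least $I_i(\chi)/w$. Jensen's inequality gives $\E[1_{\{\chi=0\}}e^{I(\chi)/w}]\le1$. Thus $\PP(I(\chi)>32wL)\le M^{-32}$, and \eqref{eq:sens} follows from \eqref{eq:close} and Markov's inequality.

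\emph{Step 2.} Now let $\chi=1_E(Z+\sigma G)$ and $I=I(\chi)$. By \eqref{eq:sens}, $\PP(I>3K)\le21M^{-15}$. Exchangeability of $G$ and $G^i$ gives
$$\E I=2\E[I\chi]\le6KP_u(E)+42M^{-14}.$$
Also $\E I^2\le3K\E I+21M^{-13}$. Hence
\begin{equation}\label{eq:mom}
\E I+\E I^2\le CK^2\big(P_u(E)+\omega\big).
\end{equation}
The heat equation for the Gaussian density gives
\begin{equation}\label{eq:heat}
\frac d{du}P_u(E)=\frac1{2\sigma^2}\sum_{i,j}(\Sigma'_{ij}-\Sigma_{ij})\,\E\big[(G_iG_j-\delta_{ij})\chi\big].
\end{equation}

For $i\ne j$, we may replace $\chi$ in this expectation by $\chi-\chi^i-\chi^j+\chi^{ij}$, where superscripts indicate resampled coordinates. If this difference is nonzero, one of the four corners of the resampling square differs in value from both of its neighbors. By exchangeability, that event has probability at most $4\E[I_iI_j]$. Truncating $G_i$ and $G_j$ at $\Lambda$, we get
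$$|\E[G_iG_j\chi]|\le8\Lambda^2\E[I_iI_j]+CM^{-25}.$$
Replacing $\chi$ by $\chi-\chi^i$ gives in the same way
$$|\E[(G_i^2-1)\chi]|\le\Lambda^2\E I_i+CM^{-25}.$$
By \eqref{eq:mom}, the absolute value of \eqref{eq:heat} is at most $C\Delta\sigma^{-2}\Lambda^2K^2(P_u(E)+\omega)$. Finally, $\sigma^{-2}\le CL^3\tau^{-2}$, $\Lambda^2=100L$ and $K\le CL^5\tau^{-2}$.
\end{proof}

A set that is stable at time $0$ need not be stable at time $1$. We therefore restore stability after each short time step, as in the incremental scheme for rate-independent systems \cite{MR}. Letting $\lambda$ decrease slowly forces each correction to be very small.

\begin{lemma}\label{lem:cont}
Let $U_1,\dots,U_r$ be $(0,M^{-3})$-stable. There are increasing sets $U_1^*,\dots,U_r^*$ with the following property. Let $E$ be a Boolean expression in at most three sets, each of them some $U_v$ or a coordinate half-space. Let $E^*$ be the same expression with $U_v^*$ in place of $U_v$. Then
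$$P_1(E^*)\le e^\kappa P_0(E)+M^{-5}.$$
\end{lemma}

\begin{proof}
For $0\le j\le M^2$, put $t_j=jM^{-2}$, $q=\exp(M^{-2})$ and $\lambda_j=M^{-3}q^{-3j}\ge M^{-4}$. Fix $v$ and start from $U^0=U_v$. By Lemma \ref{lem:exist}, choose successively a $(t_{j+1},\lambda_{j+1})$-stable set $U^{j+1}$ with
$$d_{t_{j+1}}(U^j,U^{j+1})\le\lambda_{j+1}\,d_{t_{j+1}}(U^{j+1},U^j).$$
Let $U_v^*$ be the last set in this sequence.

Put $a=d_{t_j}(U^j,U^{j+1})$ and $b=d_{t_j}(U^{j+1},U^j)$, and let $a',b'$ be the same quantities at time $t_{j+1}$. Both sets are admissible throughout $[t_j,t_{j+1}]$. Since $\kappa\le1$, Lemma \ref{lem:deriv} gives
$$a+2\omega\le q(a'+2\omega),\qquad b'+2\omega\le q(b+2\omega).$$
Combine these with $a'\le\lambda_{j+1}b'$ and the stability of $U^j$ to get
$$\lambda_jb\le a\le q^2\lambda_{j+1}b+4(q-1)\omega=q^{-1}\lambda_jb+4(q-1)\omega.$$
It follows that $\lambda_jb\le4q\omega$, and then that $a\le4q\omega$. Hence
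$$P_{t_j}(U^j\triangle U^{j+1})\le a+b\le6M^{-8}.$$

Let $E^j$ be the expression $E$ evaluated at the sets of step $j$. By Lemma \ref{lem:deriv} again,
$$P_{t_{j+1}}(E^{j+1})+\omega\le e^{\kappa/M^2}\big(P_{t_j}(E^{j+1})+\omega\big)\le e^{\kappa/M^2}\big(P_{t_j}(E^j)+\omega+18M^{-8}\big).$$
Iterating $M^2$ times gives $P_1(E^*)\le e^\kappa(P_0(E)+\omega+18M^{-6})$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
Let $A_1,\dots,A_r=A$ be a sequence defining $A$. We construct sets $T_v$ and $U_v$ in order. If $A_v$ is a coordinate half-space, put $T_v=A_v$. If $A_v=A_{v'}\diamond A_{v''}$ with $\diamond\in\{\cup,\cap\}$, put $T_v=U_{v'}\diamond U_{v''}$. In both cases Lemma \ref{lem:exist} gives a $(0,M^{-3})$-stable set $U_v$ with
$$P_0(T_v\setminus U_v)+Q_0(U_v\setminus T_v)\le2M^{-3}.$$

Apply Lemma \ref{lem:cont}. It gives $P_1(T_v^*\setminus U_v^*)\le6M^{-3}$ for every $v$. Induction along the sequence shows that
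$$A\setminus U_r^*\subset\bigcup_v(T_v^*\setminus U_v^*),\qquad U_r\setminus A\subset\bigcup_v(U_v\setminus T_v).$$
Each gate occurs once in these unions, whatever the depth. Also $P_0(U_r)\le Q_0(U_r)$, since $U_r$ is increasing and $c\ge0$. Therefore
\begin{align*}
P_1(A)&\le P_1(U_r^*)+6M^{-2}\le e^\kappa P_0(U_r)+7M^{-2}\\
&\le e^\kappa Q_0(U_r)+7M^{-2}\le e^\kappa Q_0(A)+13M^{-2}.
\end{align*}

Use this inequality for the translate $A^+=A-(\tau/4)\one$. Since $\sigma\Lambda\le\tau/4$ and $c\le(\tau/2)\one$,
$$\PP(X'\in A)\le P_1(A^+)+M^{-32},\qquad Q_0(A^+)\le\PP(X+\tau\one\in A)+M^{-32}.$$
The theorem follows.
\end{proof}

We next pass from events to networks. The bound is kept linear in $\Delta$ so that it can be applied to random covariances.

\begin{lemma}\label{lem:W}
Let $f$ be the output of a min-max network of size $s$, and let $\mu\in\R^p$. Let $X,X'$ be centered Gaussian vectors with $\|\Cov X-\Cov X'\|_\infty\le\Delta$, and suppose that the variances of $X$ are at most one. Then, for $0<\tau\le1$,
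$$\W\big(f(\mu+X),f(\mu+X')\big)\le C\big(\tau+\Delta\tau^{-6}\log^{15}(2s/\tau)\big).$$
\end{lemma}

\begin{proof}
Put $\ell=\log(2s/\tau)$, $D=C_1\ell$ and $M=\lceil e^{C_2\ell}\rceil$, where first $C_1$ and then $C_2$ are large universal constants. Define $\kappa$ as in Theorem \ref{thm:sets}, and note that $\Delta\le\kappa$. We must bound the distance by $C(\tau+\kappa\ell)$.

Every $f_v$ is nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$. So the distance is at most $\E\|X\|_\infty+\E\|X'\|_\infty\le C\sqrt{(1+\Delta)\ell}$, which settles the case $\kappa>1$. Assume $\kappa\le1$. All variances are then at most $2$. For $Y\in\{X,X'\}$ and $\delta=e^{-2\ell}$, Gaussian tail bounds give
$$\PP(\|Y\|_\infty>D-1)\le\delta,\qquad\E(\|Y\|_\infty-D)_+\le\tau.$$

Let $r_v$ be a nondecreasing right-continuous function with at most $CsD/\tau$ values, such that $|r_v(a)-a|\le\tau/s$ whenever $|a-f_v(\mu)|\le D+1$. Define
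$$\tilde f_i=r_i(x_i)\quad(i\le p),\qquad\tilde f_v=r_v\big(\varphi_v(\tilde f_{v'},\tilde f_{v''})\big)\quad(v>p).$$
By induction, $|\tilde f_v(x)-f_v(x)|\le v\tau/s$ when $\|x-\mu\|_\infty\le D$.

By monotonicity, $\{\tilde f_v\ge a\}$ is the union of the sets $\{\tilde f_{v'}\ge a'\}\cap\{\tilde f_{v''}\ge a''\}$ over the values $a'$ of $r_{v'}$ and $a''$ of $r_{v''}$ with $r_v(\varphi_v(a',a''))\ge a$. Hence every set $\{\tilde f_s\ge\theta\}$ has complexity at most $Cs(sD/\tau)^3\le M$. Theorem \ref{thm:sets}, applied to $\{\tilde f_s\ge\theta+2\tau\}-\mu$, gives
$$\PP\big(f(\mu+X')\ge\theta+3\tau\big)\le\PP\big(f(\mu+X)\ge\theta\big)+2\kappa+3\delta.$$
The same holds with $X$ and $X'$ exchanged.

For any real random variable $F$ we have $\int\PP(\theta\le F<\theta+3\tau)\,d\theta=3\tau$. So the interval $|\theta-f(\mu)|\le D$ contributes at most $6\tau+4D(2\kappa+3\delta)$ to the integral formula for $\W$. Its complement contributes at most $2\tau$. Since $D\delta\le C\tau$, the lemma follows.
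\end{proof}

To treat non-Gaussian sums, we approximate them by a martingale with few steps, each conditionally Gaussian. This is in the spirit of the martingale embeddings of \cite{EMZ}. The basic piece is a Gaussian version of the polarizing walk of \cite{CHHL}.

\begin{lemma}\label{lem:sign}
Let $0<\delta\le1/2$ and $\ell=\log(1/\delta)$. For some $J\le C\ell^2$ and independent standard Gaussian variables $g_1,\dots,g_J$, there are coefficients $a_l=a_l(g_1,\dots,g_{l-1})$ and a fair sign $\epsilon=\epsilon(g_1,\dots,g_J)$ such that
$$a_l^2\le\min(1,1/\ell),\qquad\E\Big|\epsilon-\sum_{l=1}^Ja_lg_l\Big|^3\le\delta^3.$$
\end{lemma}

\begin{proof}
Let $\eta^2=1/(C_3\ell)$ with $C_3$ large. Define
$$m_0=0,\qquad z_l=(1-|m_l|)_+,\qquad a_l=\eta z_{l-1},\qquad m_l=m_{l-1}+a_lg_l.$$
Then $z_l\le z_{l-1}(1\pm\eta g_l)_+$, with a sign determined by the past. For $|x|\le1$ we have $(\sqrt{1+x}+\sqrt{1-x})/2\le1-x^2/8$. Together with the Gaussian tail bound, this gives $\E\sqrt{(1+\eta g_l)_+}\le1-\eta^2/16$ for small $\eta$. With $J=\lceil64\ell/\eta^2\rceil$ we obtain
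$$\E z_J^3\le\E\sqrt{z_J}\le\delta^4\le\delta^3/2.$$

The walk stops once it leaves $(-1,1)$. Hence $(|m_J|-1)_+\le\max_l(\eta|g_l|-1)_+$. The third moment of this maximum is at most $CJe^{-1/(2\eta^2)}\le\delta^3/2$ when $C_3$ is large. Finally, $m_J$ is an odd function of $(g_l)$ and is almost surely nonzero. Take $\epsilon=\operatorname{sign}m_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Now put $L=\log(s/\Delta)$ and $\tau=\Delta^{1/7}L^2$. We use the following consequence of \cite[Lemma 8]{CCK2}: independent centered random vectors $R_k$ in $\R^p$ satisfy
\begin{equation}\label{eq:max}
\E\Big\|\sum_kR_k\Big\|_\infty\le C\log(2p)\Big[\max_i\Big(\sum_k\E R_{k,i}^2\Big)^{1/2}+\Big(\sum_k\E\|R_k\|_\infty^3\Big)^{1/3}\Big].
\end{equation}
In both parts of the theorem the distance is thus at most $\E\|X\|_\infty+\E\|X'\|_\infty\le CL$. This suffices if $\tau>1$. Assume $\tau\le1$. Since $\log(2s/\tau)\le CL$, Lemma \ref{lem:W} gives \eqref{eq:gauss}.

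By \eqref{eq:gauss} and the triangle inequality, \eqref{eq:clt} reduces to comparing $X$ with $N(0,\Cov X)$.

Let $d=\lceil2\log_2(1/\Delta)\rceil$. For each $k$, take $2^d$ independent copies of $\xi_k$, indexed by $\{-1,1\}^d$. Independently, for each $k$ and $1\le e\le d$, apply Lemma \ref{lem:sign} with $\delta=\Delta^2$. This gives a sign $\epsilon_{k,e}$ and its approximation $m_{k,e}=\sum_la_{k,e,l}g_{k,e,l}$. We may realize $\xi_k$ as the copy indexed by $(\epsilon_{k,1},\dots,\epsilon_{k,d})$.

Let $\Xi_{k,e}$ be the average of the copies whose first $e$ indices agree with these signs. Then
$$\Xi_{k,e}-\Xi_{k,e-1}=\epsilon_{k,e}H_{k,e},$$
where $H_{k,e}$ is half the difference of two averages of copies. It depends only on the copies and the earlier signs. By convexity,
$$\E H_{k,e,i}^2\le\E\xi_{k,i}^2,\qquad\E\|H_{k,e}\|_\infty^3\le\E\|\xi_k\|_\infty^3.$$
We have $X=Y+\sum_kR_k$, where
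$$Y=\sum_{e=1}^d\sum_{l=1}^J\Big(\sum_ka_{k,e,l}g_{k,e,l}H_{k,e}\Big),\qquad R_k=\Xi_{k,0}+\sum_{e=1}^d(\epsilon_{k,e}-m_{k,e})H_{k,e}.$$

The $R_k$ are independent and centered, and $\epsilon_{k,e}-m_{k,e}$ is independent of $H_{k,e}$. Minkowski's inequality gives
$$\E R_{k,i}^2\le(2^{-d/2}+d\Delta^2)^2\,\E\xi_{k,i}^2\le C\Delta^2\E\xi_{k,i}^2,\qquad\E\|R_k\|_\infty^3\le C\E\|\xi_k\|_\infty^3.$$
By \eqref{eq:max} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rem}
\E\|X-Y\|_\infty\le C\Delta^{1/2}L,\qquad\|\Cov X-\Cov Y\|_\infty\le C\Delta.
\end{equation}

List the inner sums in $Y$ as $Y_1,\dots,Y_{dJ}$, in lexicographic order of $(e,l)$. Given all the copies and the Gaussian variables of earlier steps, $Y_j$ is centered Gaussian with covariance
$$S_j=\sum_ka_{k,e,l}^2H_{k,e}H_{k,e}^\top.$$
The diagonal of $\E S_j$ is at most one, and $\sum_j\E S_j=\Cov Y$. The terms of $S_j$ are independent over $k$. Put $\ell=\log(1/\Delta)\le L$. Symmetrization and the subgaussian maximal inequality give
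$$\E\|S_j-\E S_j\|_\infty\le\frac{C\sqrt L}\ell\,\E\Big(\sum_k\|H_{k,e}\|_\infty^4\Big)^{1/2}\le\frac{C\sqrt L}\ell\Big(\sum_k\E\|H_{k,e}\|_\infty^3\Big)^{2/3}\le\frac{C\Delta\sqrt L}\ell.$$

Let $Z_j\sim N(0,\E S_j)$ be independent of each other and of everything above. Set
$$W_j=Y_1+\dots+Y_j+Z_{j+1}+\dots+Z_{dJ}.$$
Condition on the past before step $j$ and on $Z_{j+1},\dots,Z_{dJ}$. Then $W_{j-1}$ and $W_j$ are Gaussian with the same mean and with covariances $\E S_j$ and $S_j$. Lemma \ref{lem:W} is uniform in the mean, so it applies conditionally. Take expectations and sum over the $dJ\le C\ell^3$ steps:
$$\W\big(f(\mu+Y),f(\mu+W_0)\big)\le C\ell^3\Big(\tau+\tau^{-6}L^{15}\frac{\Delta\sqrt L}\ell\Big)\le C\Delta^{1/7}L^6.$$
Here $W_0\sim N(0,\Cov Y)$. By \eqref{eq:rem} and Lemma \ref{lem:W}, replacing $Y$ by $X$ and $W_0$ by $N(0,\Cov X)$ costs at most $C\Delta^{1/7}L^3$. This proves \eqref{eq:clt}.
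\end{proof}

\section{Discussion}

Theorem \ref{thm:main} depends on the network only through its size. Some dependence on size is necessary: the maximum of $p$ independent $N(0,\Delta)$ variables is of order $\sqrt{\Delta\log p}$. Moreover, the size cannot be replaced by the dimension, even for a statistic that is nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$.

To see this, let $n$ be large. Choose unit vectors $u_1,\dots,u_n\in\R^{\lfloor n/4\rfloor}$ with $|\langle u_i,u_j\rangle|\le\Delta:=C\sqrt{(\log n)/n}$ for $i\ne j$; normalized random sign vectors will do. Let $V\subset\R^n$ be the range of $g\mapsto(\langle u_i,g\rangle)_i$. On $n\times2$ matrices define
$$F(x)=\inf_{v\in V}\ \max_{1\le i\le n}\ \max(x_{i,1}-v_i,\ x_{i,2}+v_i).$$
This function is finite, nondecreasing and $1$-Lipschitz. Let $G$ be standard Gaussian in $\R^n$, and let $G'=(\langle u_i,g\rangle)_i$ with $g$ standard Gaussian. The covariances of $(G,-G)$ and $(G',-G')$ differ by at most $\Delta$. Yet $F(G',-G')=0$, while
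$$\E F(G,-G)\ge n^{-1/2}\,\E\operatorname{dist}_2(G,V)\ge1/2.$$
By \eqref{eq:gauss}, for large $n$, any min-max network that approximates this linear program uniformly within $1/8$ has size at least $\exp(n^{1/43})$.

We do not claim that the exponent $1/7$ or the powers of the logarithm are optimal. For expectations of two-level statistics, Theorem \ref{thm:PT} is sharper and needs no bound on the variances. We do not know whether a bound of order $\sqrt\Delta\,\log^C(2s)$ holds for all networks.

\end{document}
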